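# A Short Derivation of the Bias and Efficiency of Incomplete-Data Estimators in Univariate Normal Samples

Claude

*Autonomous unpublished manuscript*

## *Abstract*

Von Hippel (2012) used computer algebra to find the exact bias and standard error of incomplete-data estimators of a normal mean, variance, and standard deviation. From numerical values he ranked observed-data maximum likelihood (ML) first, ML imputation second, and posterior draw (PD) imputation third. We obtain the exact results by hand from one variance identity, which also lets us prove the ranking at every sample size under stated conditions. With the ordinary ML estimate and the usual diffuse priors, the ranking holds for the mean and variance. For the standard deviation, PD imputation is still last, but the first two methods can trade places. The full ranking holds for all three parameters when the methods are tuned to equal bias, provided that the PD standard error is finite and the prior degrees of freedom are at most $8n_{obs}-1$. Without restrictions the ranking is false.

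# 1 INTRODUCTION

An incomplete sample can be analyzed by maximizing the likelihood of the observed values, or by multiple imputation (MI). In *PD imputation*, each set of imputed values uses a new draw of the parameters from their posterior distribution (Rubin 1987). In *ML imputation*, every set uses the same ML or ML-like estimate. Asymptotic theory favors observed-data ML over ML imputation, and ML imputation over PD imputation (Wang and Robins 1998; see also Nielsen 2003).

Exact results are available for normal models. Kim (2004) found the moments of PD imputation estimates of regression coefficients, along with a prior that makes Rubin's variance estimator unbiased. Von Hippel (2012) compared all three methods in a univariate sample. His paper has no numbered theorem, but its main result has two parts. The first is the exact distribution, bias, and standard error (SE) of each estimator. The second is that the asymptotic ranking carries over to small samples, both before and after the estimators are tuned.

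His derivation computes moments estimator by estimator in Mathematica. It treats single and infinite imputation separately, and then combines them to reach MI. The ranking is read from numerical tables and plots. Later bivariate simulations supported the ranking, with exceptions among estimators biased toward zero (von Hippel 2013). We know of no proof of the ranking for general sample sizes.

In this paper we separate the data from the imputation noise before taking any moments. The factorization is visible in von Hippel's equations (30)–(35), and we rederive it in a few lines. The simplification lies in using it for all the estimators at once. One variance identity then gives every exact formula (Theorem 1), without computer algebra or a separate analysis of infinite imputation. Completing a square reduces the ranking to a comparison of two numbers per estimator (Theorem 2). The classical ideas involved are Rao–Blackwell averaging and the best constant multiple of a sum of squares (Theil and Schweitzer 1961).

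The exact results are recovered in full. The ranking has to be qualified, because its unrestricted form is false. Section 2.4 gives counterexamples.

# 2 POINT ESTIMATES

A sample of size $n$ from $N(\mu,\sigma^2)$ has $r=n_{obs}\ge2$ observed values and $m=n-r\ge1$ values missing completely at random. We treat $r$ and $m$ as fixed, and write $\nu=r-1$ and $\rho=r/n$. The observed values have mean $\bar Y\sim N(\mu,\sigma^2/r)$ and, independently, centered sum of squares $S^2\sim\sigma^2\chi^2_\nu$.

We use the chi-square moments

$$M_f(t)=E(\chi^2_f)^{t/2}=\frac{2^{t/2}\,\Gamma((f+t)/2)}{\Gamma(f/2)},\qquad M_f(t+2)=(f+t)M_f(t),\qquad t>-f.\tag{1}$$

For $t\le -f$ the moment is infinite. Each formula below applies when its moments exist. An estimator with no finite second moment is assigned an infinite SE and root mean square error (RMSE).

## 2.1 Observed-data estimators

Each estimator will be built from the form

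$$\hat\mu=\bar Y+SA,\qquad \hat\sigma^2=S^2L,\qquad \hat\sigma=S\sqrt L,\tag{2}$$

where the pair $(A,L)$ is independent of the data.

The *ML-like estimators* have $A=0$ and $L=1/a$, where $a=\nu+c_M>0$. Ordinary ML is the case $c_M=1$.

The *PD estimators* use a flat prior for $\mu$ and a prior density proportional to $\sigma^{-\nu_{prior}-2}$ for $\sigma^2$. Put $k=\nu+\nu_{prior}>0$. With independent $U\sim\chi^2_k$ and $Z_0\sim N(0,1)$, a posterior draw has $A=Z_0/\sqrt{rU}$ and $L=1/U$. By (1),

$$EA^2=\frac1{r(k-2)},\quad EL=\frac1{k-2},\quad V(L)=\frac{2}{(k-2)^2(k-4)},\quad E\sqrt L=M_k(-1).\tag{3}$$

## 2.2 Imputation-based estimates

### 2.2.1 Single imputation (SI) estimators

An imputation draws $m$ values from the normal distribution given by the observed-data estimates. The SI estimators are the mean, variance (with divisor $n-1$), and standard deviation of the completed sample.

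Write the imputed values as $\bar Y+SX_i/\sqrt H$, and let $Z_1,\dots,Z_m$ be new standard normal variables. ML imputation has $H=a$ and $X_i=Z_i$. PD imputation has $H=U$ and $X_i=Z_i+Z_0/\sqrt r$.

Put $\xi=\sum X_i/\sqrt m$. Then $\sum X_i^2=\xi^2+G$, where $G\sim\chi^2_{m-1}$ is independent of $\xi$ (and $G=0$ if $m=1$). The observed deviations from $\bar Y$ sum to zero, so

$$\hat\mu_{SI}=\bar Y+S\frac{\sqrt m\,\xi}{n\sqrt H},\qquad (n-1)\hat\sigma^2_{SI}=S^2+\frac{S^2}{H}\Big(G+\xi^2-\frac mn\xi^2\Big).\tag{4}$$

The variance of $\xi$ is $1$ under ML imputation and $1+m/r=1/\rho$ under PD imputation. Let $Z$ be $\xi$ standardized. Then (2) holds with $L=(1+Q)/(n-1)$, where

$$A_M=\frac{\sqrt m\,Z}{n\sqrt a},\quad Q_M=\frac{G+\rho Z^2}{a};\qquad A_P=Z\sqrt{\frac{m}{nrU}},\quad Q_P=\frac{G+Z^2}{U}.\tag{5}$$

The subscripts $M$ and $P$ denote ML and PD imputation. Note that $A_P$ is a scaled $t_k$ variable and $Q_P$ is a scaled $F_{m,k}$ variable.

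Let $q=EQ$. The numerator of $Q_M$ has mean $m-1+\rho=m(n-1)/n$ and variance $2(m-1+\rho^2)$. The numerator of $Q_P$ is $\chi^2_m$. Hence

$$\begin{aligned}
EA_M^2&=\frac{m}{n^2a},& q_M&=\frac{m(n-1)}{na},& V(Q_M)&=\frac{2q_M^2}{m}\Big(1+\frac{m-1}{(n-1)^2}\Big),\\
EA_P^2&=\frac{m}{nr(k-2)},& q_P&=\frac{m}{k-2},& V(Q_P)&=\frac{2q_P^2}{m}\Big(1+\frac{m+2}{k-4}\Big).
\end{aligned}\tag{6}$$

For the standard deviation we also need $E\sqrt{1+Q}$. The beta variable $1/(1+Q_P)=U/(U+G+Z^2)$ is independent of its denominator, which is $\chi^2_{k+m}$. Therefore

$$E(1+Q_P)^{t/2}=M_k(-t)/M_{k+m}(-t),\qquad t<k.\tag{7}$$

Like von Hippel, we leave $E\sqrt{1+Q_M}$ as an expectation. The ranking will not require its value.

### 2.2.2 Multiple imputation (MI) estimators

An MI estimate is the average of $D$ SI estimates. These share $\bar Y$ and $S$, and use independent copies of $(A,L)$. For $\theta=\sigma^j$ with $j=1$ or $2$, define

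$$W=L^{j/2},\qquad w=EW,\qquad v=V(W),\qquad w^*=M_\nu(j)/M_\nu(2j).$$

Thus an imputation estimator of $\sigma^2$ has $w=(1+q)/(n-1)$ and $v=V(Q)/(n-1)^2$. Any estimator of $\sigma$ has $w=E\sqrt L$ and $v=EL-w^2$.

**Theorem 1 (exact distribution, bias, and SE).** *The estimators above satisfy*

$$\hat\mu=\bar Y+S\bar A,\qquad \hat\theta=S^j\,\bar W,\tag{8}$$

*where $\bar A$ and $\bar W$ average $D$ independent copies and are independent of the data. Observed-data and SI estimators have $D=1$. Whenever the moments exist,*

$$E\hat\mu=\mu,\qquad V(\hat\mu)=\sigma^2\Big(\frac1r+\frac{\nu\,EA^2}{D}\Big),\tag{9}$$

$$\frac{E\hat\theta}{\theta}=M_\nu(j)\,w,\qquad \frac{V(\hat\theta)}{\theta^2}=\big(M_\nu(2j)-M_\nu(j)^2\big)w^2+M_\nu(2j)\frac vD,\tag{10}$$

$$\frac{E(\hat\theta-\theta)^2}{\theta^2}=1-\frac{M_\nu(j)^2}{M_\nu(2j)}+M_\nu(2j)\Big[(w-w^*)^2+\frac vD\Big].\tag{11}$$

*When $EA$ and $w$ exist, the infinite-imputation estimators are $\bar Y$ and $wS^j$. They obey the same formulas with the terms in $1/D$ removed.*

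*Proof.* Averaging (2) gives (8). Since $A$ is symmetric about zero and independent of the data, $S\bar A$ has mean zero and is uncorrelated with $\bar Y$. This gives (9). Independence also gives

$$E\hat\theta=\theta M_\nu(j)\,w,\qquad E\hat\theta^2=\theta^2M_\nu(2j)\,(w^2+v/D).$$

Subtracting the squared mean yields (10), and completing the square in $w$ yields (11). The limits follow from the law of large numbers. ∎

Together with (3), (6), and (7), this supplies every quantity in Tables 1a, 2a, and 3a of von Hippel (2012). For example, under imputation the relative bias of $\hat\sigma^2$ is $(\nu q-m)/(n-1)$, so

$$Bias(\hat\sigma_M^2)=-\frac{m\sigma^2}{n-1}\cdot\frac{c_M+\nu/n}{a},\qquad Bias(\hat\sigma_P^2)=\frac{m\sigma^2}{n-1}\cdot\frac{2-\nu_{prior}}{k-2}.\tag{12}$$

The PD bias is infinite if $k\le2$. (His Table 2a prints it with the opposite sign, but the values in his Table 2b agree with (12).)

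His conclusions about bias and the prior follow. If $0\le c_M\le1$ and $\nu_{prior}\le0$, the last factor in (12) is below $2/\nu$ for ML imputation and above $2/\nu$ for PD imputation. So PD imputation has the larger absolute bias for $\sigma^2$. Raising $\nu_{prior}$ to 2 removes that bias. Raising $\nu_{prior}$ also lowers any finite SE for $\mu$ or $\sigma^2$, because every PD entry in (6) decreases with $k$.

## 2.3 Ranking the estimators

Let $\hat\theta_O$, $\hat\theta_M$, and $\hat\theta_P$ be the observed-data ML-like, ML imputation, and PD imputation estimators. The last two use the same finite $D$. Write $\hat\theta_1\prec\hat\theta_2$ when $\hat\theta_1$ has both a strictly smaller SE and a strictly smaller RMSE.

**Theorem 2 (ranking).** *The following statements hold for all $r\ge2$, $m\ge1$, and finite $D\ge1$.*

*(a) Before adjustment. Let $\hat\theta_O$ and $\hat\theta_M$ use the same $c_M$. If $c_M=1$ and $\nu_{prior}\le0$, then*

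$$\hat\mu_O\prec\hat\mu_M\prec\hat\mu_P,\qquad \hat\sigma_O^2\prec\hat\sigma_M^2\prec\hat\sigma_P^2,\qquad \hat\sigma_O\prec\hat\sigma_P,\qquad \hat\sigma_M\prec\hat\sigma_P.$$

*The rankings for $\mu$ and $\sigma^2$ hold more generally when $1\le c_M\le2$ and $\nu_{prior}\le c_M+2$.*

*(b) After adjustment to equal bias. Let $\theta$ be $\mu$, $\sigma^2$, or $\sigma$. Suppose that $\nu_{prior}\le8r-1$ and that $\hat\theta_P$ has a finite SE. Then $c_M$ can be chosen for $\hat\theta_M$, and separately for $\hat\theta_O$, so that all three estimators have the same bias and $\hat\theta_O\prec\hat\theta_M\prec\hat\theta_P$.*

*(c) After adjustment to minimum RMSE. Take any $c_M$ for $\mu$, $c_M=2$ for $\sigma^2$, and $c_M=\nu^2/M_\nu(1)^2-\nu$ for $\sigma$. Then $\hat\theta_O$ has a strictly smaller RMSE than every ML or PD imputation estimator, whatever its constant or prior.*

The bound in (b) is at least 15. It therefore covers the whole range $-2\le\nu_{prior}\le7$ studied by von Hippel.

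*Proof.* For $\mu$, equation (9) ranks the estimators by $EA^2$. This is zero for $\hat\mu_O$ and positive under imputation. By (6), $EA_M^2<EA_P^2$ whenever $k-2\le a$. That inequality is assumed in (a), and in (b) we choose $a=k-2$.

For $\sigma^2$ and $\sigma$, equations (10) and (11) give a single rule:

> If $v_1<v_2$, then $\hat\theta_1\prec\hat\theta_2$ provided that either $w_1=w_2$, or $w_1<w_2$ and $w_1+w_2\ge2w^*$.

An imputation estimator has $v>0$. The estimator $\hat\theta_O$ has $v=0$, and its $w=a^{-j/2}$ can be any positive number. Choosing $w_O=w_M$ proves the first link in (b). Choosing $w_O=w^*$ in (11) proves (c).

Next take $\theta=\sigma^2$, so that $w^*=1/(r+1)$. We may assume $k>4$, since otherwise $\hat\sigma_P^2$ has an infinite SE. In every case covered by (a) or (b) we have $k+2\le9r$. Also $9(m-1)<(m+2)(m+1)\le(m+2)(n-1)$. Thus

$$\frac{m-1}{r(n-1)}<\frac{m+2}{k+2}.\tag{13}$$

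Since $r\le n-1$, comparing the variances in (6) shows that

$$q_M\le q_P\quad\Longrightarrow\quad v_M<v_P.\tag{14}$$

For (b), choose $a$ so that $q_M=q_P$. For (a), the condition $k-2\le a$ gives $q_M<q_P$, and $1\le c_M\le2$ gives

$$w^*\le w_O=\frac1a<\frac1a+\frac{c_M-m/n}{a(n-1)}=w_M<w_P.$$

The rule applies in both cases. The remaining comparisons, between $\hat\sigma_P$ and its two rivals, follow from the same rule and are proved in Appendix SD. ∎

## 2.4 Exceptions to the ranking

The conditions in Theorem 2 are sufficient, and (9)–(11) decide any other particular comparison. Some conditions are necessary, as three exceptions show.

1. With $c_M=0$, ML imputation can estimate $\sigma^2$ with a smaller RMSE than the observed-data estimator that it starts from.
2. With $\nu_{prior}=7$, PD imputation can estimate $\sigma^2$ with a smaller RMSE than either ML method with $c_M=1$.
3. With $c_M=1$, ML imputation can estimate $\sigma$ with a smaller RMSE, or with a smaller SE, than observed-data ML.

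Table 1 verifies the first two, which can also be seen in von Hippel's Tables 1b and 3b. Appendix SD proves the third, which explains the link omitted from Theorem 2(a).

# 3 STANDARD ERROR ESTIMATES

The same factorization gives the bias of Rubin's variance estimator under PD imputation. Let $D\ge2$ and $k>2$. The estimator is $\hat V=\hat\sigma_P^2/n+(1+1/D)\hat B$, where $\hat B$ is the sample variance of the $D$ SI means.

By (2), $\hat B$ is $S^2$ times the sample variance of $D$ copies of $A_P$. So $E\hat B=\sigma^2\nu\,EA_P^2$. When we subtract (9), the terms in $1/D$ cancel. With $\lambda=\nu/(k-2)$, what remains is

$$E\hat V-V(\hat\mu_P)=\sigma^2(\lambda-1)\Big(\frac{m}{n(n-1)}+\frac{m}{nr}\Big)=\frac{n+r-1}{nr}\,Bias(\hat\sigma_P^2).\tag{15}$$

This is von Hippel's equation (27). It vanishes exactly when $\nu_{prior}=2$, the prior found by Kim (2004).

# 4 CONCLUSION

In a univariate normal sample, imputation adds centered noise to the observed mean and multiplies the observed sum of squares by an independent factor. The exact bias and SE of every estimator considered here follow from that fact.

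For the variance and standard deviation, an imputation method changes the average multiplier $w$ and adds noise $v/D$. When the multipliers are matched, only the noise matters, and the asymptotic ranking holds under the conditions of Theorem 2(b). When they are not matched, a noisier method can have the smaller RMSE because its multiplier lies closer to $w^*$.

# APPENDIX SD

This appendix finishes the comparisons for $\theta=\sigma$, so $W=\sqrt L$ throughout. In comparisons with PD imputation we may assume $k>2$, since otherwise $\hat\sigma_P$ has an infinite SE. Inequality (13) still holds.

**The implication (14) holds for $\sigma$.** A variance is half the expected squared difference of two independent copies, and $|\sqrt{1+x/a}-\sqrt{1+y/a}|$ decreases with $a$ for $x,y\ge0$. So lowering $a$ raises $v_M$, and it suffices to treat $q_M=q_P=q$. The two values of $EW^2$ then agree, and we must show that $w_M>w_P$.

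Put $R=G+Z^2$ and $B=Z^2/R$. The beta variable $B$ is independent of $R$, with mean $1/m$ and variance $2(m-1)/(m^2(m+2))$. (If $m=1$, then $B=1$.) By (5), both methods have $Q=(qR/m)T$, where

$$T_M=\frac{n-mB}{n-1},\qquad T_P=\frac{k-2}{U}.$$

Each $T$ has mean 1 and is independent of $R$. Condition on $R$, and write

$$1+Q=(1+qR/m)\,C,\qquad C=1+s(T-1),\qquad s=\frac{qR}{m+qR}\in(0,1).$$

Since $EC=1$, we have $E\sqrt C=1-\frac12E(\sqrt C-1)^2$. We bound this last expectation for each method.

Under ML imputation, both $C$ and 1 are at least $r/(n-1)$. Hence

$$E(\sqrt{C_M}-1)^2=E\frac{s^2(T_M-1)^2}{(\sqrt{C_M}+1)^2}\le\frac{s^2(n-1)}{4r}V(T_M)=\frac{s^2(m-1)}{2(m+2)\,r(n-1)}.\tag{16}$$

Under PD imputation, put $h=k-2-U$. By (1),

$$E[(T_P-1)h]=E[h^2/U]=2,\qquad E[T_Ph^2]=2k-4,\qquad Eh^2=2k+4.$$

It follows that $E[(\sqrt{C_P}+1)^2h^2]\le2E[(C_P+1)h^2]\le8(k+2)$. Applying the Cauchy–Schwarz inequality to $2s=E[(\sqrt{C_P}-1)(\sqrt{C_P}+1)h]$ gives

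$$E(\sqrt{C_P}-1)^2\ge\frac{s^2}{2(k+2)}.\tag{17}$$

By (13), the bound in (17) exceeds the bound in (16). Averaging over $R$ gives $w_M>w_P$, as required.

**Theorem 2(b) for $\sigma$.** Start from $q_M=q_P$, where $w_M>w_P$. As $a\to\infty$, $w_M$ falls continuously to $(n-1)^{-1/2}<w_P$. At some larger $a$ we therefore have $w_M=w_P$ and $q_M<q_P$. Now (14) and the rule give $\hat\sigma_M\prec\hat\sigma_P$.

**Theorem 2(a) for $\sigma$.** Here $a=r$ and $2<k\le r-1$. Then $q_M<q_P$, so $v_O<v_M<v_P$ by (14). It remains to locate $w^*$, $w_P$, and $w_M$.

If $X=\sqrt{\chi^2_\nu}$, then $\operatorname{Cov}(X,X^2)=M_\nu(1)$ by (1). Cauchy–Schwarz gives $M_\nu(1)^2\le2\nu(\nu-M_\nu(1)^2)$, which rearranges to an inequality of Gurland (1956):

$$w^*\le(r-\tfrac12)^{-1/2}.\tag{18}$$

For PD imputation, use $EW\cdot EW^{-1}\ge1$, and then (7) with $t=\pm1$:

$$w_P^{-2}\le\frac{EW^{-1}}{EW}=\frac{(n-1)(k-1)}{k+m-1}\le\frac{(n-1)(r-2)}{n-2}<r-2+\rho.\tag{19}$$

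For ML imputation, the inequalities of Jensen and Hölder give

$$\frac1{EL}\le w_M^{-2}\le\frac{EL^2}{(EL)^3}=\frac1{EL}+\frac{V(L)}{(EL)^3}.\tag{20}$$

Here $1/EL=r-r^2/(n^2-m)$, which lies strictly between $r-1$ and $r-\rho^2$. Since $m-1+\rho^2\le m(n-1)/n$ and $n\ge3$,

$$\frac{V(L)}{(EL)^3}\le r^3\,\frac{2(m-1+\rho^2)}{r^2(n-1)^2}\le\frac{2rm}{n(n-1)}\le3\rho(1-\rho).$$

Consequently

$$r-1<w_M^{-2}\le r+3\rho-4\rho^2=r+1-\rho-(1-2\rho)^2.$$

Now let $w$ be either $w_M$ or $w_O=r^{-1/2}$. In both cases $r-1<w^{-2}\le r+1-\rho$. By (19), $w<w_P$ and $w^{-2}+w_P^{-2}<2r-1$. The convexity of $x^{-1/2}$ and (18) then give

$$\frac{w+w_P}{2}\ge\Big(\frac{w^{-2}+w_P^{-2}}{2}\Big)^{-1/2}>w^*.$$

The rule yields $\hat\sigma_O\prec\hat\sigma_P$ and $\hat\sigma_M\prec\hat\sigma_P$. This completes the proof of Theorem 2. ∎

**The omitted link is false.** Take $c_M=1$, $r=5$, and $m=2$. Under ML imputation, $EL=47/210$ and $V(L)/(EL)^2=148/2209$. By (20), $0.20975<w_M^2\le EL<0.22381$. Since $w^*=3\sqrt{2\pi}/16$, we have $|w_M-w^*|<0.0121$ and $v_M<0.0141$. For $D\ge40$,

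$$(w_M-w^*)^2+v_M/D<0.0005<(5^{-1/2}-w^*)^2.$$

By (11), $\hat\sigma_M$ has a smaller RMSE than $\hat\sigma_O$.

The SEs can also be reversed. Keep $c_M=1$, fix $r$, and let $m\to\infty$. Then $\sqrt{r+G+\rho Z^2}-\sqrt m$ converges in distribution to $N(0,1/2)$. Its variance is $r(n-1)v_M$, which by Fatou's lemma has lower limit at least $1/2$. Meanwhile $r(n-1)(EL-1/r)=\rho\to0$. So $w_M^2=EL-v_M<1/r$ for large $m$. By (10), $\hat\sigma_M$ then has the smaller SE once $D$ is large enough.

# TABLES

Table 1. Estimators of $\sigma^2$ with $r=m=D=5$. By (11), the mean squared error is $\sigma^4\{1/3+24[(w-1/6)^2+v/5]\}$.

| Estimator | Constant | $w$ | $v$ | Mean squared error$/\sigma^4$ |
|---|---|---|---|---|
| Observed-data ML-like | $c_M=0$ | 1/4 | 0 | 0.500 |
| ML imputation | $c_M=0$ | 17/72 | 17/2592 | 0.481 |
| Observed-data ML | $c_M=1$ | 1/5 | 0 | 0.360 |
| ML imputation | $c_M=1$ | 19/90 | 17/4050 | 0.401 |
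| PD imputation | $\nu_{prior}=7$ | 14/81 | 20/6561 | 0.349 |
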